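\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\title{Virtual Landmarks: Optimal Error Bounds for Flow Matching in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

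\begin{abstract}
Random objects in a metric space can be generated by fitting a Euclidean flow to their distances from $k$ landmarks and then reconstructing objects from the generated vectors. The Wasserstein error bound for this method, known as Fr\'echetFlow, contains a landmark term $k^{-1/s}$, where $s$ is the covering exponent of the data. The dimension of the flow must therefore grow polynomially with the sample size $n$, and linearly when $s>4$. We show that this term is unavoidable for landmarks inside the object space and overcome it with \emph{virtual landmarks}, which are points adjoined to the space. Under the same assumptions, the landmark term becomes $e^{-k/s}$, while a fitting error $\tau$ contributes $\tau\{1+\lambda/\log(2+k/\lambda)\}$ with $\lambda=\log(1/\tau)$. The new bound is never of larger order than the previous one and reaches the sampling rate with $\log n$ landmarks. Lower bounds show that the exponential decay and the fitting term are optimal among all nonexpansive representations and all reconstruction maps. For fixed $k\ge5$ and $s>4$, the smallest amplification of the fitting error that is compatible with the sampling rate lies between orders $n^{1/k}$ and $n^{1/(k-3)}\log^2n$.
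\end{abstract}

\section{Introduction}
\subsection{General framework and overview}
Trees, networks and probability distributions are examples of data for which a metric may be the only available structure. To generate such random objects, \citet{zhou2026} proposed Fr\'echetFlow. Each observation is replaced by its distances to $k$ landmarks, a law $Q$ on $\R^k$ is fitted to these vectors by flow matching \citep{lipman2023}, and a reconstruction map $D$ carries draws from $Q$ back to the object space. Their transfer theorem (Theorem~3.1) bounds the error of the generated law in terms of the distance from an object to its nearest landmark. For a sample of size $n$ from a law $P$ with covering exponent $s$, it leads to the rate (their Theorem~3.9)
\begin{equation}\label{eq:old}
\E W_2(D_\#Q,P)\le C\{r_n(s)+k^{-1/s}\}+\tau .
\end{equation}
Here $r_n(s)$ is the rate for the empirical measure and $\tau$ bounds the expected sum of the flow and reconstruction errors. To reach $r_n(s)$, this bound requires $k\asymp n^{s/4}$ if $s<4$ and $k\asymp n$ if $s>4$. In the latter case the flow has about as many coordinates as there are observations.

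We show that the obstacle is the requirement that landmarks be objects. The method uses a landmark only through its distances to objects, so any point that can be adjoined to the metric space may serve. We construct such virtual landmarks from the pairwise distances of the sample and prove
\begin{equation}\label{eq:new}
\E W_2(D_\#Q,P)\le C\left[r_n(s)+e^{-k/s}+\tau\left\{1+\frac{\lambda}{\log(2+k/\lambda)}\right\}\right],\qquad\lambda=\max\{1,\log(1/\tau)\}.
\end{equation}
The assumptions, the flow objective and the reconstruction criterion are unchanged. The coordinates are still distances, so $\tau$ is measured in the same units in \eqref{eq:old} and \eqref{eq:new}.

The paper contains four main results.
\begin{itemize}
\item A transfer theorem on arbitrary Polish spaces lets $k$ virtual landmarks stand in for any number $m$ of ordinary ones, at an explicit cost in stability (Theorem~\ref{thm:transfer}).
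\item The rate \eqref{eq:new} holds for landmarks constructed without knowledge of $s$ or $\tau$. For all $n,k,\tau$ it is at most a constant multiple of \eqref{eq:old} (Theorem~\ref{thm:rate}).
\item No nonexpansive representation in $\R^k$ improves the fitting term in \eqref{eq:new}, whatever the reconstruction map. For $s>4$ and $k\ge\log n$, the whole bound has the optimal worst-case order (Theorem~\ref{thm:lower}).
\item For fixed $k$ and $s>2$, the error beyond the sampling term is $O\{\tau^{1-s/(k-1)}\log(1/\tau)\}$, and no exponent above $1-s/(k+s)$ is possible (Theorems~\ref{thm:few} and~\ref{thm:lower}).
\end{itemize}

\subsection{Related work}
Our statistical framework, the coupling argument and the bounds for sampling and quantization error are those of \citet{zhou2026}. Metric embeddings were used earlier to design latent distributions for adversarial networks \citep{xiao2018}, and approximately bi-Lipschitz encoders for latent generative models were studied by \citet{lee2025}.

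Coordinates that depend on many reference points go back to \citet{bourgain1985}, and \citet{matousek1996} studied the tradeoff between their number and the distortion in the supremum norm. \citet{abraham2011} embed any $m$ points with distortion $O(1+p^{-1}\log m)$ in dimension $e^{O(p)}\log m$, and with distortion $m^{O(1/k)}\log m$ in dimension $k$. When $k\gtrsim\log m$, their result could replace our embedding step, and we claim no new distortion bound in that range. Our random coordinates use the partitions of \citet{calinescu2005} as analyzed by \citet{mendel2007}, distances to cell boundaries as in \citet{rao1999}, and the combination of scales by local growth from \citet{krauthgamer2005} and \citet{lee2005}. Controlling points outside a finite set by one additional coordinate, their distance to that set, is an idea of \citet{elkin2017}.

For fixed $k$, an embedding of all $m$ points can require distortion of order $m^{1/\lceil k/2\rceil}$ \citep{matousek1990}. We reach $m^{1/(k-1)}\log m$ by discarding points in a prescribed order and charging the loss to the quantization error. Embeddings with outliers \citep{sidiropoulos2015} also discard points, but count them and do not transport their mass. That ignoring exceptional points can halve an embedding dimension is familiar from probabilistic embedding theorems \citep{baranski2020}.

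Expanders are a standard obstruction to low distortion \citep{linial1995}; see \citet{naor2018} and \citet{altschuler2025} for the role of dimension. A distortion bound, however, exhibits only one badly represented pair. Our lower bound combines concentration on expanders \citep{alon1985} with a lattice count to show that a small flow error makes every reconstruction map misplace a fixed fraction of the mass.

\section{Generating random objects with virtual landmarks}
\subsection{Preliminaries and landmark representation}
Let $Y_1,\ldots,Y_n$ be independent objects with law $P$ on a metric space $(\M,d)$, and let $P_n$ be their empirical law. We write $W_2$ for the 2-Wasserstein distance, based on $d$ in $\M$ and on $\norm{\cdot}_\infty$ in $\R^k$.

\begin{assumption}\label{ass:law}
The space $\M$ is Polish and $\E_Pd(Y,o)^2<\infty$ for some $o\in\M$.
\end{assumption}

For a finite nonempty $L\subseteq\M$, put $q_2(P,L)=\{\E_P\dist(Y,L)^2\}^{1/2}$, and let $\varepsilon_j(P)$ be the infimum of $q_2(P,L)$ over $|L|\le j$. A \emph{representation} is a map $\phi:\M\to\R^k$ that is nonexpansive, meaning that $\norm{\phi(x)-\phi(y)}_\infty\le d(x,y)$. Given a law $Q$ on $\R^k$ with finite second moment and a measurable reconstruction map $D:\R^k\to\M$, the fitting errors are
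\[
\delta=W_2(Q,\phi_\#P),\qquad\delta_n=W_2(Q,\phi_\#P_n),\qquad e_Q(D)=\bigl\{\E_Q\norm{\phi(D(Z))-Z}_\infty^2\bigr\}^{1/2}.
\]
Nonexpansiveness fixes the scale of these errors. The map that returns an observation whose representation is nearest to its input satisfies $e_Q(D)\le\delta_n$. Our bounds apply to every $D$, including the weighted Fr\'echet means of \citet{zhou2026}.

A \emph{virtual landmark} $v$ consists of a finite nonempty set $G\subseteq\M$ and offsets $\sigma:G\to[0,\infty)$ with $\sigma(g)+\sigma(g')\ge d(g,g')$. Its distance to an object is
\[
d(y,v)=\min_{g\in G}\{\sigma(g)+d(y,g)\}.
\]
Then $|d(x,v)-d(y,v)|\le d(x,y)\le d(x,v)+d(y,v)$, so $v$ can be adjoined to $\M$ without violating the triangle inequality \citep{katetov1988}. An ordinary landmark corresponds to $|G|=1$ and $\sigma=0$. Any $k$ virtual landmarks define a representation $\phi(y)=\{d(y,v_1),\ldots,d(y,v_k)\}^{\mathsf T}$.

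\subsection{Constructing the landmarks}
Let $k,m\ge2$. We start from an ordered list of \emph{anchors} $\ell_1,\ldots,\ell_m\in\M$, in which repetitions are allowed. Write $L_i=\{\ell_1,\ldots,\ell_i\}$, $T=L_m$ and $J=\lceil\log_2m\rceil$, and let $B(x,r)$ be the closed ball in $T$. Set
\begin{equation}\label{eq:par}
(p,\epsilon)=\begin{cases}(p_0,p_0),&k-1\ge4\log m,\\(1,m^{-1/(k-1)}),&\text{otherwise},\end{cases}\qquad A=\frac{2^{15}J}{\epsilon},
\end{equation}
where $p_0=\min[J,\lfloor\log_4\{(k-1)/\log m\}\rfloor]$. In both cases $1\le p\le J$ and $A\ge1$.

By \citet[Lemma~3.1]{mendel2007}, for every $\Delta>0$ there is a random partition $\Pi_\Delta$ of $T$ into cells of diameter at most $\Delta$ such that the cell $\Pi_\Delta(x)$ of each $x\in T$ satisfies
\begin{equation}\label{eq:pad}
\Pr\{B(x,t)\subseteq\Pi_\Delta(x)\}\ge\left\{\frac{|B(x,\Delta/8)|}{|B(x,\Delta)|}\right\}^{16t/\Delta},\qquad0<t\le\Delta/8.
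\end{equation}
Draw these partitions independently for $\Delta\in\{2^i:i\in\mathbb Z\}$. Give every cell $S$ of every $\Pi_\Delta$ an independent label $\xi_{\Delta,S}\sim\operatorname{Unif}[0,1]$. Independently, draw $U$ uniformly from $\{0,\ldots,p-1\}$ and put $w_j=1+p\,\mathbf1\{j\equiv U\bmod p\}$. For $x\in T$, define
\[
a_\Delta(x)=\dist\{x,T\setminus\Pi_\Delta(x)\},\qquad\rho_j(x)=\min\{r\ge0:|B(x,r)|\ge\min(2^j,|T|)\},
\]
with $\dist(x,\varnothing)=\infty$. Using the cutoff $\chi_\Delta(r)=\max\{0,\min(r-\Delta/16,16\Delta-r)\}$, set
\begin{equation}\label{eq:f}
f(x)=\frac1{48J}\sum_{j=1}^Jw_j\sum_\Delta\xi_{\Delta,\Pi_\Delta(x)}\min\bigl[a_\Delta(x),\chi_\Delta\{\rho_j(x)\}\bigr].
\end{equation}
Only finitely many scales contribute. Algorithm~\ref{alg} turns independent copies of $f$ into landmarks.

\begin{algorithm}[ht]
\caption{Virtual landmarks}\label{alg}
\begin{algorithmic}[1]
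\Require Anchors $\ell_1,\ldots,\ell_m$; number of landmarks $k$.
\State Draw independent copies $f_1,\ldots,f_{k-1}$ of \eqref{eq:f} and put $F=(f_1,\ldots,f_{k-1})$.
\State Say that indices $i,i'$ \emph{conflict} if $d(\ell_i,\ell_{i'})>A\norm{F(\ell_i)-F(\ell_{i'})}_\infty$.
\State Discard each index that conflicts with any smaller index. Let $G$ consist of the anchors with retained indices.
\State \Return $v_1,\ldots,v_k$, with offsets $\sigma_j=\diam(G)+f_j$ on $G$ for $j<k$ and $\sigma_k=\diam(G)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical properties}
\subsection{From representation error to object error}
The stability of the representation is described by
\[
\Lambda_k(u)=1+\frac{u}{\log(2+k/u)}\quad(u>0),\qquad A_{m,k}=m^{1/(k-1)}\Lambda_k(\log m).
\]
The function $\Lambda_k$ is increasing and $\Lambda_k(u)\le1+2u$. Concavity of the logarithm gives $\Lambda_k(au)\le a^2\Lambda_k(u)$ for $a\ge1$. The quality of the anchors is measured by an average over initial segments of the list,
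\[
\bar q_m(P)=\left\{\frac1m\sum_{i=1}^mq_2\bigl(P,L_{\max(i,\lfloor\sqrt m\rfloor)}\bigr)^2\right\}^{1/2}\le q_2\bigl(P,L_{\lfloor\sqrt m\rfloor}\bigr).
\]

\begin{theorem}\label{thm:transfer}
Under Assumption~\ref{ass:law}, for any $k,m\ge2$ and any anchors, Algorithm~\ref{alg} yields $q_2(P,G)\le2\bar q_m(P)$ with probability at least $1/4$. On this event, simultaneously for all $Q$ and $D$,
\begin{equation}\label{eq:transfer}
W_2(D_\#Q,P)\le CA_{m,k}\{e_Q(D)+\delta+\bar q_m(P)\},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

The approximation term depends on the number of anchors, which is no longer tied to the dimension of the flow. The factor $A_{m,k}$ is bounded when $m$ is any fixed power of $k$, and is $O(k)$ when $m$ is exponential in $k$. All proofs are in the Supplement.

\subsection{Learning from a finite sample}\label{sec:sample}
A set of $j$ empirical medoids minimizes $q_2(P_n,\cdot)$ over selections of $j$ observations. For $a=0,1,2,\ldots$, take $\min(2^a,n)$ empirical medoids, and list these sets one after another. Apply Algorithm~\ref{alg} to the first $m$ entries, repeating it until $q_2(P_n,G)\le2\bar q_m(P_n)$. This condition can be checked from the data, and the expected number of runs is at most four. We call the output the \emph{$(m,k)$-landmarks}. For large $m$ the approximation term vanishes.

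\begin{corollary}\label{cor:sample}
Under Assumption~\ref{ass:law}, for $n,k\ge2$ the $(16n^2,k)$-landmarks satisfy, for all $Q$ and $D$ and an absolute constant $C$,
\[
W_2(D_\#Q,P)\le W_2(P_n,P)+Cn^{2/(k-1)}\Lambda_k(\log n)\{e_Q(D)+\delta_n\}.
\]
\end{corollary}

Since $W_2(P_n,P)\to0$ almost surely, $\lceil\log n\rceil$ landmarks give a consistent generator on every Polish space whenever $\{e_Q(D)+\delta_n\}\log n\to0$.

\subsection{Rates of convergence}
Let $\mathcal N(S,r)$ be the least number of closed balls of radius $r$, centered in $S$, that cover $S$. The following condition is Assumption~3.8 of \citet{zhou2026}.

\begin{assumption}\label{ass:rates}
There are $o\in\M$, $s>0$, $q>4$ and finite $C_0,M_q$ such that $\E_Pd(Y,o)^q\le M_q$ and
\[
\mathcal N(\{y\in\supp P:d(y,o)\le R\},r)\le C_0(R/r)^s\qquad(R\ge1,\ 0<r\le R).
\]
\end{assumption}

In this subsection $C$ depends only on $s,q,C_0,M_q$. Under Assumptions~\ref{ass:law} and~\ref{ass:rates}, \citet[Section~3.4]{zhou2026} show that
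\begin{equation}\label{eq:known}
\varepsilon_j(P)\le Cj^{-1/s},\qquad\E W_2(P_n,P)\le Cr_n(s),\qquad r_n(s)=\begin{cases}n^{-1/4},&s<4,\\n^{-1/4}\{\log(1+n)\}^{1/2},&s=4,\\n^{-1/s},&s>4.\end{cases}
\end{equation}

The best number of anchors depends on the fitting error, which is unknown when the landmarks are chosen. We therefore combine several values of $m$. For each integer $b\ge1$ with $4^b\le k$, construct the $(m_b,k_b)$-landmarks, where
\begin{equation}\label{eq:blocks}
k_b=\lfloor2^{-b}k\rfloor,\qquad u_b=4^{2-b}k,\qquad m_b=\lceil e^{u_b}\rceil.
\end{equation}
There are at most $k$ landmarks in total, and we repeat one of them to obtain exactly $k$. Write
\[
\omega_k(\tau)=\tau\,\Lambda_k\bigl(\max\{1,\log(1/\tau)\}\bigr).
\]

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{ass:law} and~\ref{ass:rates}, let $k\ge4$ and use the landmarks specified by \eqref{eq:blocks}. For every $\tau>0$ and every fitted pair $Q,D$ with $\E\{e_Q(D)+\delta_n\}\le\tau$,
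\begin{equation}\label{eq:rate}
\E W_2(D_\#Q,P)\le C\{r_n(s)+e^{-k/s}+\omega_k(\tau)\}.
\end{equation}
Expectations are over the sample, the landmarks and the fitting. Moreover, $e^{-k/s}+\omega_k(\tau)\le C(k^{-1/s}+\tau)$.
\end{theorem}

The last statement shows that \eqref{eq:rate} implies \eqref{eq:old} up to the constant. If $\tau=O\{r_n(s)\}$, as \eqref{eq:old} also requires, the rate $r_n(s)$ is attained with $\lceil n^a\rceil$ landmarks for any fixed $a>0$. If $\tau=O\{r_n(s)/\log n\}$, it is attained with $\lceil\log n\rceil$ landmarks.

The next result covers a number of landmarks that does not grow at all. This is where discarding anchors matters.

\begin{theorem}\label{thm:few}
Let Assumptions~\ref{ass:law} and~\ref{ass:rates} hold with $s>2$, and consider the $(m,k)$-landmarks and a fitted pair with $\E\{e_Q(D)+\delta_n\}\le\tau$.
\begin{enumerate}
\item[(a)] If $k\ge2$, $0<\tau\le1/e$ and $m=\lceil\tau^{-s}\rceil$, then
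\[\E W_2(D_\#Q,P)\le C\{r_n(s)+\tau^{1-s/(k-1)}\log(1/\tau)\}.\]
\item[(b)] If $k\ge5$, $n\ge3$ and $m=\lceil(n\log^2n)^{(k-1)/(k-3)}\rceil$, then
\[\E W_2(D_\#Q,P)\le C\{r_n(s)+\tau\,n^{1/(k-3)}\log^2n\}.\]
\end{enumerate}
\end{theorem}

Part (b) allows $k$ to be much smaller than $s$. For fixed $k\ge8$, the factor multiplying $\tau$ is polynomially smaller than the distortion $n^{1/\lceil k/2\rceil}$ that an embedding of the entire sample may require.

\subsection{Lower bounds}
Call a finite metric space \emph{admissible} if its diameter is at most one and $\mathcal N(\M,r)\le r^{-s}$ for $0<r\le1$. We equip it with the uniform law $P$, which satisfies Assumption~\ref{ass:rates} with $C_0=M_q=1$ for every $q$. First, the term $k^{-1/s}$ cannot be reduced by a better choice of ordinary landmarks, even with an exact flow.

\begin{proposition}\label{prop:ordinary}
For all $s>0$ and $k\ge1$ there is an admissible space such that, for every sample, every representation $\phi$ by $k$ ordinary landmarks and every $D$, the law $Q=\phi_\#P_n$ has $W_2(D_\#Q,P)\ge2^{-1/2}(2k+2)^{-1/s}$.
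\end{proposition}

For general representations and $0<\tau\le1/e$, put $u=\log(1/\tau)$ and
\[
\psi_k(\tau)=\tau^{1-s/(k+s)}\left\{1+\frac{\min(k,u)}{\log(2+k/u)}\right\}.
\]

\begin{theorem}\label{thm:lower}
For every $s>0$ there is $c>0$ with the following property. For all $n,k\ge1$ and $0<\tau\le1/e$ there is an admissible space on which, with probability at least $1/2$ over the sample, every representation $\phi:\M\to\R^k$ admits a law $Q$ on $\{\phi(Y_1),\ldots,\phi(Y_n)\}$ with $\delta_n\le\tau$ and
\[
\inf_DW_2(D_\#Q,P)\ge c\{n^{-1/s}+\psi_k(\tau)\}.
\]
Moreover, $\psi_k(\tau)\ge c\,\omega_k(\tau)$.
\end{theorem}

Both $\phi$ and $D$ may depend on the sample and on $P$. Since $Q$ is supported on observed representations, some $D$ has $e_Q(D)=0$. Taking $Q=\phi_\#P_n$ outside the stated event gives lower bounds in expectation, with three consequences.

First, $\omega_k(\tau)$ in \eqref{eq:rate} has the optimal order for every $s$, uniformly in $k$ and $\tau\le1/e$. If $s>4$ and $k\ge\max(4,\log n)$, the best achievable worst-case error is of exact order $n^{-1/s}+\omega_k(\tau)$.

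Second, $e^{-k/s}$ in \eqref{eq:rate} cannot be replaced by a term with faster than exponential decay. At $\tau=e^{-ak}$ with $a\ge1$, we have $\omega_k(\tau)\le3ak\tau$ and $\psi_k(\tau)\ge e^{as/(1+s)}k\tau/2$. Fixing a large $a$ and letting $n\to\infty$ shows that such a term must be at least $e^{-ak}$.

Third, suppose that $s>4$ and that some choice of representation guarantees the bound $Cr_n(s)+K\tau$ for all $\tau$ and all admissible spaces. Choosing $\tau^{k/(k+s)}$ to be a large constant multiple of $n^{-1/s}$ gives $K\ge c'n^{1/k}$ for large $n$. Thus Theorem~\ref{thm:few}(b) is optimal up to three coordinates and a logarithmic factor.

\section{Discussion}
The polynomial dimension required by Fr\'echetFlow is a property of ordinary landmarks. Once points may be adjoined to the object space, the limiting factor is the stability of reconstruction, and Theorems~\ref{thm:rate} and~\ref{thm:lower} determine it up to constants whenever $k\ge s\log(1/\tau)$. For fixed $k$, the gap between the exponents $1/k$ and $1/(k-3)$ remains open.

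As in \citet{zhou2026}, the fitting error is an input to the bounds. Representations are compared at equal values of $\tau$, and we do not analyze which value a particular network attains. The saving is in the dimension of the flow, since evaluating virtual landmarks may require distances to all observations. We have not optimized the constants or studied numerical performance.

\clearpage
\begin{center}\large\bfseries SUPPLEMENTARY MATERIAL\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}
The values of the positive constants $c$ and $C$ may differ between occurrences.

\subsection{Proof of Theorem~\ref{thm:transfer}}
We use the following properties of one random coordinate, proved in Section~\ref{sec:coordinate}.

\begin{lemma}\label{lem:coordinate}
The function $f$ in \eqref{eq:f} is nonnegative and 1-Lipschitz on $T$. For distinct $x,y\in T$, the variable $\Xi=2^{15}J|f(x)-f(y)|/d(x,y)$ satisfies
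\[
\Pr(\Xi\le z)\le z\quad(z>0),\qquad\Pr(\Xi>p)\ge4^{-p}.
\]
\end{lemma}

\paragraph{Probability of a conflict.}
Equal anchors never conflict. Distinct anchors conflict only if $\Xi<\epsilon$ in all $k-1$ independent coordinates. In the first case of \eqref{eq:par}, this has probability at most $\exp\{-(k-1)4^{-p}\}\le1/m$. In the second case it has probability at most $\epsilon^{k-1}=1/m$. Hence
\begin{equation}\label{eq:discard}
\Pr(i\text{ is discarded})\le(i-1)/m.
\end{equation}
We also have $A\le CA_{m,k}$. To see this, note that $J\le3\log m$. In the first case of \eqref{eq:par}, either $p=J$ or $p\ge c\log(2+k/\log m)$. In the second case $k<8\log m$, so that $\Lambda_k(\log m)\ge\log m/\log10$.

\paragraph{Cost of discarding anchors.}
Put $i_0=\lfloor\sqrt m\rfloor$ and let $\mathcal E$ be the event that the indices $1,\ldots,i_0$ are all retained. By \eqref{eq:discard}, $\Pr(\mathcal E)\ge1/2$. Fix $y\in\M$ and write $d_i=\dist(y,L_i)$, which is nonincreasing in $i$. On $\mathcal E$,
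\begin{equation}\label{eq:telescope}
\dist(y,G)^2\le d_m^2+\sum_{i=i_0+1}^m(d_{i-1}^2-d_i^2)\mathbf1\{i\text{ is discarded}\}.
\end{equation}
Indeed, let $i^*$ be the largest retained index $i>i_0$ with $d_i<d_{i-1}$, and let $i^*=i_0$ if there is none. In the former case $d(y,\ell_{i^*})=d_{i^*}$, and in the latter $L_{i^*}\subseteq G$. Thus $\dist(y,G)\le d_{i^*}$. Every $i>i^*$ with $d_i<d_{i-1}$ is discarded, so the right side of \eqref{eq:telescope} is at least $d_{i^*}^2$.

By \eqref{eq:discard} and summation by parts,
\[
\E\{\dist(y,G)^2\mathbf1_{\mathcal E}\}\le d_m^2+\sum_{i=i_0+1}^m\frac{i-1}m(d_{i-1}^2-d_i^2)=\frac1m\Bigl(i_0d_{i_0}^2+\sum_{i=i_0+1}^md_i^2\Bigr).
\]
Integration over $y$ gives $\E\{q_2(P,G)^2\mathbf1_{\mathcal E}\}\le\bar q_m(P)^2$. By Markov's inequality, $\mathcal E\cap\{q_2(P,G)>2\bar q_m(P)\}$ has probability at most $1/4$; it is a null event if $\bar q_m(P)=0$. This proves the first assertion.

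\paragraph{Transfer to object error.}
Since $f_j$ is 1-Lipschitz, $d(g,v_j)=\diam(G)+f_j(g)$ for $g\in G$ and $j<k$. Retained indices do not conflict with each other, so
\[
d(g,g')\le A\norm{\phi(g)-\phi(g')}_\infty\qquad(g,g'\in G).
\]
Take any $x,y\in\M$ and put $\zeta=\norm{\phi(x)-\phi(y)}_\infty$ and $r=\dist(y,G)$. The last coordinate of $\phi$ equals $\diam(G)+\dist(\cdot,G)$, whence $\dist(x,G)\le r+\zeta$. If $g,g'\in G$ are nearest to $x,y$, nonexpansiveness gives $\norm{\phi(g)-\phi(g')}_\infty\le2\zeta+2r$. Therefore
\begin{equation}\label{eq:pointwise}
d(x,y)\le\zeta+2r+2A(\zeta+r)\le3A\norm{\phi(x)-\phi(y)}_\infty+4A\dist(y,G).
\end{equation}
As in \citet{zhou2026}, glue an optimal coupling of $Q$ and $\phi_\#P$ to the law of $(\phi(Y),Y)$. This produces $Z\sim Q$ and $Y\sim P$ with $\E\norm{Z-\phi(Y)}_\infty^2=\delta^2$. Apply \eqref{eq:pointwise} to $D(Z)$ and $Y$. Minkowski's inequality yields
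\[
W_2(D_\#Q,P)\le3A\{e_Q(D)+\delta\}+4Aq_2(P,G),
\]
and \eqref{eq:transfer} follows.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:sample}}
Condition on the sample and apply Theorem~\ref{thm:transfer} to $P_n$. The triangle inequality shows that the $(m,k)$-landmarks satisfy
\begin{equation}\label{eq:empirical}
W_2(D_\#Q,P)\le W_2(P_n,P)+CA_{m,k}\{e_Q(D)+\delta_n+\bar q_m(P_n)\}.
\end{equation}

\begin{lemma}\label{lem:anchors}
The anchors of Section~\ref{sec:sample} satisfy $\E q_2(P_n,L_i)^2\le4\varepsilon_{\lceil i/4\rceil}(P)^2$ for all $i\ge1$, and $q_2(P_n,L_i)=0$ for $i\ge4n$.
\end{lemma}

For $m=16n^2$ the lemma gives $\bar q_m(P_n)=0$. Also $\log m\le6\log n$, so $A_{m,k}\le Cn^{2/(k-1)}\Lambda_k(\log n)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rate}}
Fix $b$ with $4^b\le k$. Then $2^{-b}k\ge2$, so $k_b\ge2$ and $k_b-1\ge2^{-b}k/3$. Since $u_b\le\log m_b\le2u_b$,
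\[
\frac{k_b-1}{\log m_b}\ge\frac{2^b}{96}=\frac{(k/u_b)^{1/2}}{24}.
\]
It follows that $m_b^{1/(k_b-1)}\le C$ and $\log(2+k_b/\log m_b)\ge c\log(2+k/u_b)$. Thus $A_{m_b,k_b}\le C\Lambda_k(u_b)$. Lemma~\ref{lem:anchors} and \eqref{eq:known} give
\[
\E\bar q_{m_b}(P_n)\le\E q_2\bigl(P_n,L_{\lfloor\sqrt{m_b}\rfloor}\bigr)\le Ce^{-u_b/(2s)}.
\]

Inequality \eqref{eq:pointwise} remains true when coordinates are appended to $\phi$. Hence \eqref{eq:empirical} holds for the full representation with each pair $(m_b,k_b)$ in place of $(m,k)$. The numbers $u_b$ decrease by factors of four from $4k$ to a value below $64$. Every $u\in[1,4k]$ therefore has some $b$ with $u\le u_b\le64u$, and taking expectations gives
\[
\E W_2(D_\#Q,P)\le Cr_n(s)+C\Lambda_k(u)\{\tau+e^{-u/(2s)}\}.
\]
Let $\lambda=\max\{1,\log(1/\tau)\}$ and $u=\min\{4k,(1+2s)\lambda\}$. Then $\Lambda_k(u)\tau\le C\omega_k(\tau)$. If $u<4k$, then $e^{-u/(2s)}\le e^{-\lambda}\le\tau$. If $u=4k$, then $\Lambda_k(u)e^{-u/(2s)}\le(1+8k)e^{-2k/s}\le Ce^{-k/s}$. This proves \eqref{eq:rate}.

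For the last assertion, $e^{-k/s}\le k^{-1/s}$. If $\tau\ge k^{-2/s}$, then $\lambda\le C\log k$ and $\Lambda_k(\lambda)\le C\Lambda_k(\log k)\le C$. Otherwise $\omega_k(\tau)\le3\tau\lambda\le C\tau^{1/2}\le Ck^{-1/s}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:few}}
Since $s>2$, Lemma~\ref{lem:anchors} and \eqref{eq:known} imply
\[
\E\bar q_m(P_n)^2\le\frac Cm\sum_{i\le\min(m,4n)}i^{-2/s}\le\frac{C\min(m,n)^{1-2/s}}m.
\]
By \eqref{eq:empirical} and Jensen's inequality,
\[
\E W_2(D_\#Q,P)\le Cr_n(s)+Cm^{1/(k-1)}(\log m)\bigl\{\tau+m^{-1/2}\min(m,n)^{1/2-1/s}\bigr\}.
\]
In (a), the expression in braces is at most $\tau+m^{-1/s}\le2\tau$, and $m\le2\tau^{-s}$. This gives the stated bound.

In (b), $\log m\le C\log n$ and $m^{1/(k-1)}\le Cn^{1/(k-3)}\log n$, since $k\ge5$. This gives the factor multiplying $\tau$. The choice of $m$ also ensures $m^{1/(k-1)-1/2}\le(n\log^2n)^{-1/2}$. The remaining term is thus at most $Cn^{-1/s}\le Cr_n(s)$.\hfill$\square$

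\subsection{Proof of Proposition~\ref{prop:ordinary}}
Take $2k+2$ points at mutual distance $h=(2k+2)^{-1/s}$. This space is admissible. All points other than the landmarks have the same representation, so $D_\#Q$ has at most $k+1$ atoms. At least half of the mass of $P$ must then move a distance $h$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
Here constants depend only on $s$. Fix $n,k,\tau$ and write $\psi=\psi_k(\tau)$. Say that a number $x$ is \emph{forced} if the first assertion of the theorem holds with lower bound $x$. It suffices to force $c\max(n^{-1/s},\psi)$. Define $H(\eta)=8+\log(1/\eta)$ for $0<\eta\le1$ and $H(\eta)=8e^{-\eta/2}$ for $\eta>1$.

\begin{lemma}\label{lem:expander}
There are $\gamma\in(0,1]$ and $\kappa>0$, depending at most on $s$, with the following property. Let $N$ be even with $4\le N\le n$, let $0<h\le\kappa N^{-1/s}$ and put $\eta=\gamma\tau/h$. If an integer $t\ge1$ satisfies $4\cdot3^te^{kH(\eta)}\le N$, then $th/2$ is forced.
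\end{lemma}

Two simple admissible spaces handle the boundary cases. Two points at distance $2^{-1/s}\tau$, with $Q$ the point mass at $\phi(Y_1)$, force $c\tau$. A set of $2n$ points at mutual distance $(2n)^{-1/s}$, with $Q=\phi_\#P_n$, forces $cn^{-1/s}$. Since $\psi\le C\tau$ for bounded $u$, we may assume that
\[
n\ge\psi^{-s}\qquad\text{and}\qquad u\ge u_0
\]
for a large constant $u_0$. It remains to force $c\psi$.

Choose $c_1\in(0,\kappa]$ so small that
\begin{equation}\label{eq:c1}
\{\gamma/(e^8c_1)\}^j\ge8\cdot3^j(3j)^s\qquad\text{for all integers }j\ge1.
\end{equation}
Then choose $\theta>0$ so small that $e^{-s/(2\theta)}\le c_1/\gamma$, and require $u_0\ge s/\theta$.

\paragraph{The case $k<\theta u$.}
Put $z=\tau^{k/(k+s)}$, so that $\psi\le3kz$, and take $h=c_1z$. Since $k+s\le2\theta u$,
\[
\eta=(\gamma/c_1)e^{-su/(k+s)}\le1,\qquad e^{kH(\eta)}=(e^8c_1/\gamma)^kz^{-s}.
\]
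By \eqref{eq:c1}, $(3kz)^{-s}\ge8\cdot3^ke^{kH(\eta)}\ge24$. Let $N$ be the largest even integer not exceeding $(3kz)^{-s}$. Then $4\cdot3^ke^{kH(\eta)}\le N\le n$ and $h\le\kappa N^{-1/s}$. Lemma~\ref{lem:expander} with $t=k$ forces $c_1kz/2\ge c_1\psi/6$.

\paragraph{The case $k\ge\theta u$.}
Now $\psi\le e^{s/\theta}\tau\{1+u/\log(2+k/u)\}\le Cue^{-u}$. Let $N$ be the smallest even integer that is at least $e^{su/2}$, and take
\[
\eta=2\log\{2+32k/(su)\},\qquad h=\gamma\tau/\eta,\qquad t=\lfloor su/8\rfloor.
\]
Then $\eta>1$, $h\le e^{-u}$ and $kH(\eta)\le su/4$. For $u_0$ large enough we have $4\le N\le\psi^{-s}\le n$, $h\le\kappa N^{-1/s}$, $t\ge su/16$ and $4\cdot3^te^{su/4}\le N$. Lemma~\ref{lem:expander} forces $c\tau u/\log(2+k/u)$. As $c\tau$ is also forced, so is $c\psi$.

\medskip
Finally, $\psi\ge\omega_k(\tau)$ if $k\ge u$. If $k<u$, then $\psi\ge\tau ke^{su/(k+s)}/\log3\ge c\tau u\ge c\,\omega_k(\tau)$, by $e^x\ge x$.\hfill$\square$

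\subsection{Proof of Lemma~\ref{lem:coordinate}}\label{sec:coordinate}
\paragraph{Lipschitz property.}
Each $\rho_j$ is 1-Lipschitz, because $B(x,r)\subseteq B(y,r+d(x,y))$. Fix $j,\Delta$ and consider the corresponding term of the inner sum in \eqref{eq:f}. Within a cell, it is a number in $[0,1]$ times a minimum of 1-Lipschitz functions. For $x,y$ in different cells, both of its values lie in $[0,d(x,y)]$. The term is therefore 1-Lipschitz. For each $r$, at most eight dyadic scales have $\chi_\Delta(r)>0$. So at most 16 terms are nonzero at $x$ or $y$, and the inner sum is 16-Lipschitz. Since $\sum_jw_j\le J+p\lceil J/p\rceil\le3J$, the function $f$ is 1-Lipschitz. It is clearly nonnegative.

\paragraph{Scales that separate a pair.}
Put $R=d(x,y)$. By symmetry we may assume $|B(x,R/4)|\le|B(y,R/4)|$. These two balls are disjoint and lie in $B(x,2R)$. For each of the two dyadic scales $\Delta\in[R/4,R)$, we thus have $|B(x,8\Delta)|\ge2|B(x,\Delta/8)|$. Consequently
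\[
I=\{j\in\mathbb Z:|B(x,\Delta/8)|<2^j\le|B(x,8\Delta)|\}
\]
is a nonempty subset of $\{1,\ldots,J\}$. With $\nu=|I|$, the ratio $|B(x,8\Delta)|/|B(x,\Delta/8)|$ is at most $2^{\nu+1}\le4^\nu$. For $j\in I$ we have $\Delta/8<\rho_j(x)\le8\Delta$, so $\chi_\Delta\{\rho_j(x)\}\ge\Delta/16$. Define
\[
\alpha_\Delta=\frac{32\nu}\Delta\min\{a_\Delta(x),\Delta/16\}>0,\qquad\bar w_\Delta=\frac1\nu\sum_{j\in I}w_j\ge1.
\]
Taking $t=r\Delta/(32\nu)$ in \eqref{eq:pad} gives
\begin{equation}\label{eq:alpha}
\Pr(\alpha_\Delta\ge r)\ge2^{-r},\qquad0<r\le2\nu.
\end{equation}

Since $\Delta<R$, the label $\xi_{\Delta,\Pi_\Delta(x)}$ does not occur in $f(y)$. Its coefficient in $48Jf(x)$ is at least
\[
\nu\bar w_\Delta\min\{a_\Delta(x),\Delta/16\}=\alpha_\Delta\bar w_\Delta\Delta/32\ge\alpha_\Delta\bar w_\Delta R/128.
\]
Given all other random choices, the event $\Xi\le z$ confines this uniform label to an interval of length at most $96\cdot128\,z/(2^{15}\alpha_\Delta\bar w_\Delta)$. For both scales, therefore,
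\begin{equation}\label{eq:smallball}
\Pr(\Xi\le z\mid\text{partitions},U)\le\frac z{2\alpha_\Delta\bar w_\Delta}.
\end{equation}

\paragraph{The two probability bounds.}
Let $\alpha$ be the larger of the two independent variables $\alpha_\Delta$. By \eqref{eq:alpha}, $\Pr(\alpha<r)\le r^2$ for $0<r\le1$. Hence $\E\alpha^{-1}\le1+\int_1^\infty r^{-2}\,dr=2$, and \eqref{eq:smallball} yields $\Pr(\Xi\le z)\le z$.

For the second bound, fix one of the two scales and one $j\in I$. With probability $1/p$ we have $j\equiv U\bmod p$, and then $\bar w_\Delta\ge1+p/\nu$. Independently, $\alpha_\Delta\ge\min(p,\nu)$ with probability at least $2^{-p}$. When both events occur, $\alpha_\Delta\bar w_\Delta\ge p$. By \eqref{eq:smallball}, $\Pr(\Xi>p)\ge2^{-p}/(2p)\ge4^{-p}$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:anchors}}
Let $a$ be the largest integer with $2^{a+1}-1\le i$. Then $2^a\ge\lceil i/4\rceil$, and $L_i$ contains a set of $\min(2^a,n)$ empirical medoids. If $2^a\ge n$, which holds when $i\ge4n$, it contains every observation and $q_2(P_n,L_i)=0$.

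Otherwise, take a deterministic set $S$ of at most $\lceil i/4\rceil$ points. Replace each $z\in S$ by a nearest observation $z'$. Every observation satisfies $d(Y_j,z')\le d(Y_j,z)+d(z,z')\le2d(Y_j,z)$. Optimality of the medoids gives $q_2(P_n,L_i)\le2q_2(P_n,S)$. Now use $\E q_2(P_n,S)^2=q_2(P,S)^2$ and take the infimum over $S$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:expander}}
There is an absolute $\beta\in(0,1]$ such that, for each even $N\ge4$, some 3-regular graph on $N$ vertices has the following property: every vertex set $S$ with $|S|\le N/2$ has at least $\beta|S|$ neighbors outside $S$. For large $N$ this follows from \citet{bollobas1988}. For the finitely many other $N$, take any connected 3-regular graph and decrease $\beta$. Let $\M$ be the vertex set, let $d$ be $h$ times the graph distance, and define $\gamma$ by $e^{4\gamma}=1+\beta$.

\paragraph{Admissibility.}
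A ball of graph radius $j$ has more than $N/2$ vertices or at least $(1+\beta)^j$ vertices. Hence $\diam(\M)\le Ch\log N\le C\kappa$. Choose $\kappa$ so that this is at most $2^{-1/s}$. Then $\mathcal N(\M,r)=1$ for $r\ge2^{-1/s}$. For smaller $r$, a maximal set with pairwise distances above $r$ is an $r$-cover, and the balls of graph radius $\lfloor r/(2h)\rfloor$ about its points are disjoint. Thus
\[
\mathcal N(\M,r)\le\max\{2,N(1+\beta)^{-\lfloor r/(2h)\rfloor}\}\le\max\{2,CN(h/r)^s\}\le r^{-s}
\]
once $C\kappa^s\le1$.

\paragraph{Concentration under the empirical law.}
Since $n\ge N$, we have $\E\sum_yP_n(\{y\})^2\le1/N+1/n\le2/N$. With probability at least $1/2$ the sum is at most $4/N$. Fix a sample in this event. By Cauchy--Schwarz, $P_n(S)\le2P(S)^{1/2}$ for every $S\subseteq\M$.

Let $\phi$ be any representation and let $\mu_j$ be a median of its $j$th coordinate $\phi_j$ under $P$. For $x>0$, put $S=\{\phi_j\ge\mu_j+x\}$. For each integer $0\le i<x/h$, the $i$-step neighborhood of $S$ lies in $\{\phi_j>\mu_j\}$ and so has at most $N/2$ vertices. Repeated expansion gives $|S|(1+\beta)^{x/h}\le N$. The lower tail is treated in the same way, and we obtain
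\begin{equation}\label{eq:conc}
P_n(|\phi_j-\mu_j|\ge x)\le2(2e^{-4\gamma x/h})^{1/2}\le3e^{-2\gamma x/h}.
\end{equation}

\paragraph{Construction of $Q$.}
Define $\pi(y)\in\mathbb Z^k$ by rounding each number $2\{\phi_j(y)-\mu_j\}/\tau$ toward zero. Objects with the same value of $\pi$ have representations within distance $\tau$. For each value of $\pi$ that occurs in the sample, select one observation with that value and move the empirical mass of all such observations to it. Let $Q$ be the image of the resulting law under $\phi$. Then $\delta_n\le\tau$.

By \eqref{eq:conc}, $P_n(|\pi_j|\ge i)\le3e^{-i\eta}$ for integers $i\ge1$, so $\E_{P_n}\norm\pi_1\le3k/(e^\eta-1)$. At least half of the empirical mass therefore has $\norm\pi_1\le b$, where $b=6k/(e^\eta-1)$. The number of integer vectors with this property is at most
\[
e^{\eta b}\sum_{z\in\mathbb Z^k}e^{-\eta\norm z_1}=\exp\left[k\left\{\frac{6\eta}{e^\eta-1}+\log\left(1+\frac2{e^\eta-1}\right)\right\}\right]\le e^{kH(\eta)}.
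\]
For $\eta\le1$, the last step holds because the expression in braces is at most $6+\log(3/\eta)$. For $\eta>1$, it is at most $8\eta/(e^\eta-1)\le8e^{-\eta/2}$.

\paragraph{Transport cost.}
For any $D$, the law $D_\#Q$ thus gives mass at least $1/2$ to a set of at most $e^{kH(\eta)}$ vertices. At most $3^te^{kH(\eta)}\le N/4$ vertices are at graph distance less than $t$ from that set. Every coupling of $D_\#Q$ with $P$ must move mass at least $1/4$ over a distance at least $th$. Hence $W_2(D_\#Q,P)\ge th/2$.\hfill$\square$

\end{document}
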